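\documentclass[a4paper,10pt]{article}
\usepackage{amsmath,amssymb,amsthm}
\usepackage[colorlinks,citecolor=blue]{hyperref}

\newtheorem{theorem}{Theorem}
\newtheorem{lemma}{Lemma}
\newtheorem{proposition}{Proposition}
\newtheorem{definition}{Definition}
\newtheorem{hyp}{Assumption}

\newcommand{\PP}{\mathbb{P}}
\newcommand{\EE}{\mathbb{E}}
\newcommand{\RR}{\mathbb{R}}
\newcommand{\II}{\mathbb{I}}
\newcommand{\bX}{\mathbf{X}}
\newcommand{\bY}{\mathbf{Y}}
\newcommand{\bZ}{\mathbf{Z}}
\newcommand{\cS}{\mathcal{S}}
\newcommand{\cC}{\mathcal{C}}
\newcommand{\cH}{\mathcal{H}}
\newcommand{\V}{\mathcal{V}}
\newcommand{\dd}{\mathrm{d}}

\title{A Short Proof of the Type-II Error Bound\\ for Ranking-based Tests of Independence}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
Limnios and Cl\'emen\c{c}on test independence by learning a scoring function that separates observed pairs from shuffled ones, and then applying a two-sample rank test to fresh data. Their main theorem is a nonasymptotic bound on the type-II error, derived from a linearization of rank processes and from inequalities for degenerate $U$-processes. We prove this bound, with the same explicit constants and sample size conditions, without either tool. The rank statistic is controlled directly by Kolmogorov distances, and the shuffled data split into four i.i.d.\ samples and a few fixed points. This yields a single inequality that handles the threshold, the learning step and the test. The argument also accounts for the dependence created by shuffling, which the original proof overlooks.
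\end{abstract}

\section{INTRODUCTION}

Suppose that we observe $N$ independent copies $(\bX_1,\bY_1),\ldots,(\bX_N,\bY_N)$ of a random pair with law $F$ on $\mathcal{X}\times\mathcal{Y}$ and marginals $H$ and $G$, and that we have to decide between
\[
\cH_0:\ F=H\otimes G\qquad\text{and}\qquad \cH_1:\ F\neq H\otimes G .
\]
Limnios and Cl\'emen\c{c}on \cite{LC24} approach this problem through bipartite ranking. They cut the data into two blocks and, within each block, shuffle some of the $\bY_i$'s to imitate $H\otimes G$. The first block is used to select a scoring function that ranks intact pairs above shuffled ones. The second is used to test whether this ranking is better than chance. Their main result \cite[Theorem 2]{LC24} bounds the type-II error by two terms, each exponentially small in the size of one block.

\paragraph{Earlier analyses of the rank statistic.}
The proof in \cite{LC24} follows the analysis of the two-sample problem in \cite{CLV23}. It rests on the concentration theorem for rank processes of Cl\'emen\c{c}on, Limnios and Vayatis \cite[Theorem 5]{CLV21}. There, the score-generating function is expanded to second order and the first order term is projected in the manner of H\'ajek and Hoeffding. This leaves three empirical processes, two degenerate $U$-processes and a Taylor remainder, all of which must be bounded. The expansion is carried out again in \cite[Appendix B.5]{LC24} to obtain explicit constants for a single scoring function. We know of no other proof. Among related works, Cai, Lei and Roeder \cite{CLR} study a similar test based on a cyclic shift, using Hoeffding's projection and normal approximation. Maurer and Pontil \cite{MP19} obtain uniform bounds for a smoothed Wilcoxon statistic.

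\paragraph{Our contributions.}
We replace all of this linearization by one inequality, Proposition \ref{prop:dev}, which has an elementary half-page proof. The theorem follows by applying it three times. The only imported results are standard facts on i.i.d.\ samples and {\sc VC} classes, none of which involves ranks or permutations.

The proof also settles two points in the original. First, \cite[Proposition 1(ii)]{LC24} treats the shuffled pairs as an i.i.d.\ sample from $H\otimes G$. This holds under $\cH_0$ but fails under every alternative, so we work with their actual law. Second, the two unspecified constants of the theorem are described in \cite{LC24} as depending on the score-generating function and the {\sc VC} dimension. This is exactly what we obtain when the dimension is that of the level sets of the scoring functions. With the covering number definition recalled in \cite{LC24}, the constants also involve the other parameters of the assumptions, and we show by an example that this cannot be avoided.

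\paragraph{Connection to classical arguments.}
The ingredients are old, and the contribution lies in combining them. Bounding the error of the Mann--Whitney statistic by Kolmogorov distances goes back to Birnbaum \cite{B56} and Birnbaum and McCarty \cite{BM58}. Replacing normalized ranks by the pooled distribution function is the starting point of Chernoff and Savage \cite{CS58}. Colouring a dependency graph to recover independence is a standard device \cite{J04}, and the three-colouring of a permutation appears in \cite[Lemma 8]{PWC}. Lemma \ref{lem:vc} is a routine multiscale estimate; see \cite{BaMe} for finer results of this kind.

Section \ref{sec:prelim} sets out the notation. Section \ref{sec:main} describes the test and states the results, and Section \ref{sec:conc} concludes. The standard facts and the example are in Appendix \ref{app:prelim}, and the complete proofs are in Appendix \ref{app:proofs}.

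\section{PRELIMINARIES}\label{sec:prelim}

We write $\II\{\cdot\}$ for indicators and $\mathfrak{S}_k$ for the symmetric group. As in \cite{CLV21}, the suprema and maximizers that appear are assumed to be measurable.

\subsection{Ranking Performance}

Fix $p\in(0,1)$ and a nondecreasing score-generating function $\phi:[0,1]\to\RR$. Set $F_+=F$ and $F_-=H\otimes G$. A scoring function is a measurable map $s:\mathcal{X}\times\mathcal{Y}\to\RR$. Let $F_{s,\pm}(t)=F_\pm\{s\le t\}$ and $F_s=pF_{s,+}+(1-p)F_{s,-}$. The ranking performance of $s$ is
\[
W_\phi(s)=\int \phi(F_s(t))\,F_{s,+}(\dd t).
\]
When $F_{s,+}=F_{s,-}$ is continuous, it equals $\mu:=\int_0^1\phi(v)\,\dd v$. The optimal performance, that of the likelihood ratio, is denoted by $W^*_\phi$. Its value cancels in the proof, so none of its properties is needed there.

\subsection{Deviations of Empirical Distribution Functions}

Let $\cC$ be a class of scoring functions and let $\zeta_1,\ldots,\zeta_k$ be i.i.d.\ with law $P$. The \emph{discrepancy} of this sample over $\cC$ is
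\begin{equation}\label{eq:D}
D=\sup_{s\in\cC,\ t\in\RR}\Big|\sum_{i=1}^k\II\{s(\zeta_i)\le t\}-kP\{s\le t\}\Big| .
\end{equation}

\begin{definition}
The class $\cC$ is \emph{$K$-regular} if $\PP\{D>Kx\sqrt k\}\le 2e^{-x^2}$ for both $P\in\{F_+,F_-\}$, all $k\ge1$ and all $x\ge 1$.
\end{definition}

By the Dvoretzky--Kiefer--Wolfowitz inequality (fact (a) in Appendix \ref{app:facts}), a class with one element is $2^{-1/2}$-regular, whatever $F$ is.

\section{METHODOLOGY AND THEORY}\label{sec:main}

\subsection{The Shuffled Rank Statistic}

A \emph{block} of size $m\ge 1/p$ is built as follows. Put $m_+=\lfloor pm\rfloor$ and $m_-=m-m_+$. Take $m$ i.i.d.\ pairs with law $F$ and an independent uniform permutation $\sigma\in\mathfrak{S}_{m_-}$. Set $\bZ_i=(\bX_i,\bY_{\sigma(i)})$ for $i\le m_-$, and $\bZ_i=(\bX_i,\bY_i)$ for $i>m_-$. The rank statistic of the block is
\[
T_m(s)=\frac1{m_+}\sum_{i>m_-}\phi\Big(\frac{R_s(s(\bZ_i))}{m+1}\Big),
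\qquad R_s(t)=\sum_{i=1}^m\II\{s(\bZ_i)\le t\}.
\]
In the notation of \cite{LC24}, this is $\widehat W^\phi_{m_-,m_+}(s,\sigma)/m_+$. Under $\cH_1$ the shuffled points are in general dependent. Moreover, each has law $m_-^{-1}F_++(1-m_-^{-1})F_-$, which differs from $F_-$.

The test divides the data into two independent blocks of sizes $n$ and $n'=N-n$, with statistics $T_n$ and $T'_{n'}$. Given a class $\cS_0$ of scoring functions and a level $\alpha\in(0,1)$, it is defined by
\[
\hat s\in\mathop{\rm arg\,max}_{s\in\cS_0}T_n(s),\qquad
\Phi^\phi_\alpha=\II\{T'_{n'}(\hat s)>\mu+q(\alpha)\}.
\]
Here $q(\alpha)$ is the $(1-\alpha)$-quantile of $T'_{n'}-\mu$ when the ranks are a uniform permutation of $1,\ldots,n'$.\footnote{In \cite{LC24}, the sentence defining the quantile normalizes by $n'$, whereas the test normalizes by $n'_+$. We read $n'_+$ in both places, as the proofs of Propositions 2 and 4 there require.}

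\subsection{Error Bound Under the Alternative}

The following assumptions are implied by those of \cite{LC24}, where $\phi$ is $\mathcal{C}^2$ and the densities also have two bounded derivatives.

\begin{hyp}\label{h:phi}
The function $\phi$ is nondecreasing and of class $\mathcal{C}^1$. We write $L=\|\phi'\|_\infty$ and $\omega=\phi(1)-\phi(0)$.
\end{hyp}

\begin{hyp}\label{h:dens}
For every $s\in\cS_0$, both $F_{s,+}$ and $F_{s,-}$ have densities bounded by $M$.
\end{hyp}

\begin{hyp}\label{h:vc}
The class $\cS_0$ is {\sc VC} in the sense of \cite[Definition 3]{LC24}: its elements are bounded in absolute value by $\Lambda$, and its covering numbers satisfy $N(\cS_0,L_2(Q),\eta\Lambda)\le(A/\eta)^{\V}$ for all probability measures $Q$ and all $\eta\in(0,1)$.
\end{hyp}

We also treat the other natural meaning of a {\sc VC} class of scoring functions. We say that $\cS_0$ has \emph{{\sc VC} level sets} if the sets $\{s\le t\}$, for $s\in\cS_0$ and $t\in\RR$, form a class of finite {\sc VC} dimension $\V$. This covers the unbounded quadratic scores of \cite[Example 1]{LC24}.

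\begin{definition}
For $\varepsilon,\delta>0$, let $\cH_1(\varepsilon)$ be the set of laws $F$ with $W^*_\phi-\mu\ge\varepsilon$, and let $\mathcal{B}(\delta)$ be the set of those with $W^*_\phi-\sup_{s\in\cS_0}W_\phi(s)\le\delta$.
\end{definition}

The next inequality contains everything we need about ranks and shuffling.

\begin{proposition}\label{prop:dev}{\sc (Deviation bound.)}
Suppose that Assumption \ref{h:phi} holds and that $\cC$ is $K$-regular. For all $m\ge1/p$ and $x\ge1$, with probability at least $1-12e^{-x^2}$,
\[
\sup_{s\in\cC}|T_m(s)-W_\phi(s)|\le r(m,K,x):=Kx\Big(\frac{\omega}{\sqrt{m_+}}+\frac{2L}{\sqrt m}\Big)+\frac{L(x^2+2)}{m}.
\]
\end{proposition}

The complexity of $\cS_0$ enters only through the following statement on i.i.d.\ samples.

\begin{lemma}\label{lem:vc}
Under Assumptions \ref{h:dens} and \ref{h:vc}, the class $\cS_0$ is $K$-regular for some $K\ge1$ depending only on $(A,\V,M\Lambda)$. If instead $\cS_0$ has {\sc VC} level sets, this holds with $K$ depending only on $\V$.
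\end{lemma}

\begin{theorem}\label{thm:main}{\sc (Type-II error bound, \cite[Theorem 2]{LC24}.)}
Suppose that Assumption \ref{h:phi} holds, and that either Assumptions \ref{h:dens}--\ref{h:vc} hold or $\cS_0$ has {\sc VC} level sets. With $K$ as in Lemma \ref{lem:vc}, set $C_1=C_2=\max(24,\,400KL)$, $\kappa_p=p\wedge(1-p)$ and
\[
C=\frac18\min\Big(\frac{p}{\|\phi\|_\infty^2},\ \frac1{pL^2},\ \frac1{(1-p)L^2}\Big).
\]
Let $\varepsilon>\delta>0$, $\alpha\in(0,1)$ and $n\wedge n'\ge1/p$. If
\[
n'\ge\frac{4\log(18/\alpha)}{C(\varepsilon-\delta)^2}\qquad\text{and}\qquad n\ge\frac{16C_1^2}{p(\varepsilon-\delta)^2},
\]
then, uniformly over $F\in\cH_1(\varepsilon)\cap\mathcal{B}(\delta)$,
\begin{multline}\label{eq:main}
\PP\{\Phi^\phi_\alpha=0\}\le 18\exp\Big(-\frac{Cn'(\varepsilon-\delta)^2}{16}\Big)\\
+C_2\Big(1+\frac{\varepsilon-\delta}{32C_1\kappa_p}\Big)^{-np\kappa_p(\varepsilon-\delta)/(8C_2)} .
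\end{multline}
The second term may be replaced by the smaller $12\exp(-np(\varepsilon-\delta)^2/C_1^2)$.
\end{theorem}

In both cases $C_1$ and $C_2$ are independent of $F$, $p$, $\alpha$, $\varepsilon$, $\delta$ and the sample sizes. With {\sc VC} level sets they depend on $(\phi,\V)$ alone, and no density is required. Under Assumptions \ref{h:dens}--\ref{h:vc} they depend on $\phi$ and on the parameters $(A,\V,M\Lambda)$ of those assumptions. For a bounded {\sc VC}-subgraph class, $A$ and $\V$ are functions of the {\sc VC} dimension. Appendix \ref{app:ex} shows that \eqref{eq:main} would be false if the dependence on $M\Lambda$ were forbidden, even under the stronger smoothness assumptions of \cite{LC24}.

\section{CONCLUSION}\label{sec:conc}

Linearization identifies the leading term of a rank statistic, but a bound on the type-II error needs only the size of its fluctuations. The Lipschitz continuity and monotonicity of $\phi$ give this size directly in terms of discrepancies. Since discrepancies are subadditive over subsamples, the same argument handles the dependence due to shuffling, and it is sharp enough to recover the explicit constants of \cite{LC24}.

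\begin{thebibliography}{99}\small

\bibitem{BaMe} D. Bartl and S. Mendelson. A uniform Dvoretzky--Kiefer--Wolfowitz inequality. arXiv:2312.06442, 2023.

\bibitem{B56} Z. W. Birnbaum. On a use of the Mann--Whitney statistic. In \emph{Proc. Third Berkeley Symp. Math. Statist. Probab.}, vol. 1, 13--17, 1956.

\bibitem{BM58} Z. W. Birnbaum and R. C. McCarty. A distribution-free upper confidence bound for $\Pr\{Y<X\}$, based on independent samples of $X$ and $Y$. \emph{Ann. Math. Statist.}, 29:558--562, 1958.

\bibitem{CLR} Z. Cai, J. Lei and K. Roeder. Asymptotic distribution-free independence test for high dimension data. arXiv:2110.07652, 2021.

\bibitem{CS58} H. Chernoff and I. R. Savage. Asymptotic normality and efficiency of certain nonparametric test statistics. \emph{Ann. Math. Statist.}, 29:972--994, 1958.

\bibitem{CCK} V. Chernozhukov, D. Chetverikov and K. Kato. Gaussian approximation of suprema of empirical processes. \emph{Ann. Statist.}, 42:1564--1597, 2014.

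\bibitem{CLV21} S. Cl\'emen\c{c}on, M. Limnios and N. Vayatis. Concentration inequalities for two-sample rank processes with application to bipartite ranking. \emph{Electron. J. Stat.}, 15, 2021. arXiv:2104.02943.

\bibitem{CLV23} S. Cl\'emen\c{c}on, M. Limnios and N. Vayatis. A bipartite ranking approach to the two-sample problem. arXiv:2302.03592, 2023.

\bibitem{Du} R. M. Dudley. \emph{Uniform Central Limit Theorems}. Cambridge University Press, 1999.

\bibitem{GG} E. Gin\'e and A. Guillou. On consistency of kernel density estimators for randomly censored data: rates holding uniformly over adaptive intervals. \emph{Ann. Inst. H. Poincar\'e Probab. Statist.}, 37:503--522, 2001.

\bibitem{J04} S. Janson. Large deviations for sums of partly dependent random variables. \emph{Random Structures Algorithms}, 24:234--248, 2004.

\bibitem{LC24} M. Limnios and S. Cl\'emen\c{c}on. On ranking-based tests of independence. arXiv:2403.07464, 2024.

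\bibitem{Ma} P. Massart. The tight constant in the Dvoretzky--Kiefer--Wolfowitz inequality. \emph{Ann. Probab.}, 18:1269--1283, 1990.

\bibitem{MP19} A. Maurer and M. Pontil. Uniform concentration and symmetrization for weak interactions. arXiv:1902.01911, 2019.

\bibitem{McD} C. McDiarmid. On the method of bounded differences. In \emph{Surveys in Combinatorics}, 148--188. Cambridge University Press, 1989.

\bibitem{PWC} A. Pananjady, M. J. Wainwright and T. A. Courtade. Linear regression with an unknown permutation: statistical and computational limits. arXiv:1608.02902, 2016.

\bibitem{VW} A. W. van der Vaart and J. A. Wellner. \emph{Weak Convergence and Empirical Processes}. Springer, 1996.

\end{thebibliography}

\appendix

\section{PRELIMINARIES}\label{app:prelim}

\subsection{Standard facts}\label{app:facts}

Let $\zeta_1,\ldots,\zeta_k$ be i.i.d.\ with law $P$. Facts (b)--(d) enter the proof of the theorem only through Lemma \ref{lem:vc}.

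\begin{itemize}
\item[(a)] \emph{Dvoretzky--Kiefer--Wolfowitz inequality} \cite{Ma}. If $\cC$ has one element, the discrepancy \eqref{eq:D} satisfies $\PP\{D>y\}\le2e^{-2y^2/k}$ for all $y>0$.

\item[(b)] \emph{Bounded differences} \cite{McD}. If a function $\Gamma$ of the sample changes by at most $1$ when one $\zeta_i$ is changed, then $\PP\{\Gamma>\EE\Gamma+y\}\le e^{-2y^2/k}$ for all $y>0$.

\item[(c)] \emph{Maximal inequality} (\cite[Proposition 2.1]{GG} with symmetrization, or \cite[Corollary 5.1]{CCK}). Let $\mathcal{G}$ be a class of functions bounded in absolute value by $1$. Suppose that $\sup_QN(\mathcal{G},L_2(Q),\eta)\le(a/\eta)^v$ for all $\eta\in(0,1)$, where $a\ge5$ and $v\ge1$, and that $\sup_{g\in\mathcal{G}}Pg^2\le\tau^2$, where $0<\tau\le1$. Then, for a universal constant $c_0$,
\[
\EE\sup_{g\in\mathcal{G}}\Big|\sum_{i=1}^k(g(\zeta_i)-Pg)\Big|\le c_0\Big(\tau\sqrt{kv\log(a/\tau)}+v\log(a/\tau)\Big).
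\]

\item[(d)] \emph{Entropy of {\sc VC} classes} \cite[Theorems 2.6.4 and 2.6.7]{VW}. The indicators of a {\sc VC} class of sets satisfy the covering condition in (c), with $a$ and $v$ depending only on the {\sc VC} dimension. So does any {\sc VC}-subgraph class bounded by $1$.
\end{itemize}

\subsection{The constants must depend on $M\Lambda$}\label{app:ex}

This example is not used in the proofs. It adapts the familiar device of stacking functions so that their subgraphs are nested while their level sets remain arbitrary; compare \cite[Section 4.7]{Du}.

Take $\phi(v)=v$ and $p=1/2$. Let $\bX=(\xi,U)$ and $\bY=\xi$, where $\xi$ is a fair bit and $U$ is independent and uniform on $[0,1)$. Let $\gamma:[0,1)\to[0,1)$ be the quantile function of a $\mathcal{C}^\infty$ density that is positive exactly on $(0,1)$. Let $\cS_0=\{s_0,\ldots,s_J\}$, where
\[
s_0(\xi,u,y)=\II\{\xi=y\}+\gamma(u),\qquad s_j(\xi,u,y)=2j+\gamma(ju\bmod1)\quad(j\ge1).
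\]
The densities of the scores and their first two derivatives are bounded independently of $J$. Since $s_0\le s_1\le\cdots\le s_J$, the subgraphs shatter no two points. By (d), Assumption \ref{h:vc} holds with absolute constants $A,\V$ and with $\Lambda=2J+1$. One computes $W_\phi(s_0)=5/8$ and $W_\phi(s_j)=\mu=1/2$ for $j\ge1$. Thus $F\in\cH_1(\varepsilon)\cap\mathcal{B}(\delta)$ for $\varepsilon=W^*_\phi-1/2\ge1/8$ and $\delta=\varepsilon-1/16$.

Almost surely $1,U_1,\ldots,U_n$ are rationally independent. By Kronecker's theorem, some $s_j$ with $j\ge1$ then ranks all intact pairs of the first block above all shuffled ones. Choose $J=J(n)$ so that this happens for some $j\le J$ with probability at least $3/4$. Such a ranking has $T_n(s_j)=3/4+o(1)$, whereas $T_n(s_0)\to5/8$ in probability by Proposition \ref{prop:dev}. Hence $\PP\{\hat s\ne s_0\}\ge1/2$ for large $n$.

When $\hat s\neq s_0$, the scores in the second block are i.i.d.\ and continuous, so the test accepts with probability at least $1-\alpha$. The type-II error is therefore at least $(1-\alpha)/2$ for all large $n$ and $n'$. For fixed $C_1$ and $C_2$, however, the right-hand side of \eqref{eq:main} tends to $0$.

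\section{TECHNICAL PROOFS}\label{app:proofs}

\subsection{Proof of Proposition \ref{prop:dev}}

\paragraph{Four i.i.d.\ samples.}
Condition on $\sigma$ and let $f$ be its number of fixed points. Every cycle of length at least two can be properly coloured with three colours. The indices moved by $\sigma$ thus split into sets $I_1,I_2,I_3$, none of which contains both $i$ and $\sigma(i)$. Within one such set the two-element sets $\{i,\sigma(i)\}$ are pairwise disjoint, so $(\bZ_i)_{i\in I_j}$ is an i.i.d.\ sample from $F_-$. The set $I_0=\{m_-+1,\ldots,m\}$ indexes an i.i.d.\ sample from $F_+$. Let $D_0,\ldots,D_3$ be the discrepancies over $\cC$ of these four samples, with $D_j=0$ if $I_j$ is empty.

A union bound over the $k$-subsets of $\{1,\ldots,m_-\}$ gives $\PP\{f\ge k\}\le1/k!\le4e^{-k}$, so $\PP\{f>x^2\}\le4e^{-x^2}$. By regularity, each event $\{D_j>Kx\sqrt{|I_j|}\}$ has conditional probability at most $2e^{-x^2}$. Also $\sum_j\sqrt{|I_j|}\le2\sqrt m$ by Cauchy--Schwarz. Hence, with probability at least $1-12e^{-x^2}$,
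\begin{equation}\label{eq:event}
f\le x^2,\qquad D_0\le Kx\sqrt{m_+},\qquad \sum_{j=0}^3D_j\le2Kx\sqrt m .
\end{equation}

\paragraph{From discrepancies to ranks.}
Fix $s\in\cC$. Splitting the sum $R_s$ over $I_0,\ldots,I_3$ and the fixed points gives
\[
\|R_s-m_+F_{s,+}-m_-F_{s,-}\|_\infty\le\sum_jD_j+f .
\]
The function $m_+F_{s,+}+m_-F_{s,-}=mF_s+(m_+-pm)(F_{s,+}-F_{s,-})$ is within $2$ of $(m+1)F_s$. Put $\psi=\phi\circ F_s$. Since $\phi$ is $L$-Lipschitz,
\begin{equation}\label{eq:lip}
\Big|T_m(s)-\frac1{m_+}\sum_{i\in I_0}\psi(s(\bZ_i))\Big|\le\frac L{m+1}\Big(\sum_jD_j+f+2\Big).
\end{equation}
Next, write $\psi(t)=\phi(1)-\int_{\phi(0)}^{\phi(1)}\II\{\psi(t)\le y\}\,\dd y$. As $\psi$ is nondecreasing, each set $\{\psi\le y\}$ is empty, a half-line $(-\infty,t]$, or an increasing union of such half-lines. Its frequency in $(s(\bZ_i))_{i\in I_0}$ therefore differs from its probability by at most $D_0/m_+$. Integrating over $y$ gives
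\begin{equation}\label{eq:mon}
\Big|\frac1{m_+}\sum_{i\in I_0}\psi(s(\bZ_i))-W_\phi(s)\Big|\le\frac{\omega D_0}{m_+}.
\end{equation}
Add \eqref{eq:lip} and \eqref{eq:mon}, and insert \eqref{eq:event}. \qed

\subsection{Proof of Lemma \ref{lem:vc}}

By (b), it suffices to prove $\EE D\le c\sqrt k$ and to take $K=c+1$. For {\sc VC} level sets, this follows from (d) and from (c) with $\tau=1$.

Under Assumptions \ref{h:dens}--\ref{h:vc}, divide the scores by $\Lambda$. They then lie in $[-1,1]$ and have densities bounded by $b=M\Lambda$, so $b\ge1/2$. Only $t\in[-1,1]$ matters in \eqref{eq:D}. Below, $c$ denotes constants depending only on $(A,\V,b)$. For bounded $g:\RR\to\RR$, let
\[
\Gamma(g)=\sup_{s\in\cS_0,\ |t|\le2}\Big|\sum_{i=1}^k\big(g(s(\zeta_i)-t)-\EE g(s(\zeta_i)-t)\big)\Big| .
\]
Define the ramps $\rho_j(y)=\min(1,(1-2^jy)_+)$ and their increments $g_0=\rho_0$ and $g_j=\rho_j-\rho_{j-1}$. With $J=\lceil\log_2k\rceil$ and $h=2^{-J}$, we have
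\[
\II\{y\le-h\}\le\rho_J(y+h)\le\II\{y\le0\}\le\rho_J(y)\le\II\{y\le h\}.
\]
Consequently $D\le\Gamma(\rho_J)+kbh\le\sum_{j=0}^J\Gamma(g_j)+b$.

Each $g_j$ is bounded by $1$ and $2^j$-Lipschitz. Covering $\cS_0$ and $[-2,2]$ at radius $\eta2^{-j-1}$ shows that the functions $g_j(s(\cdot)-t)$ satisfy the covering condition in (c), with $a_j=2^{j+3}\max(A,1)$ and $v=\V+1$. For $j\ge1$, $g_j$ vanishes outside $[0,2^{1-j}]$. We may thus take $\tau_j^2=\min(1,b2^{1-j})$ for all $j\ge0$. Since $\tau_j^2\ge2^{-j}$, we have $\log(a_j/\tau_j)\le c(j+1)$, and (c) gives
\[
\EE D\le b+c\sum_{j=0}^J\Big(\sqrt{k(j+1)2^{-j}}+j+1\Big)\le c\big(\sqrt k+(J+1)^2\big)\le c\sqrt k .
\]
This proves the lemma. \qed

\subsection{Proof of Theorem \ref{thm:main}}

Let $\Delta=\varepsilon-\delta$ and $u=\Delta\sqrt{Cn'}$. Since $F\in\cH_1(\varepsilon)\cap\mathcal{B}(\delta)$,
\begin{equation}\label{eq:gap}
\sup_{s\in\cS_0}W_\phi(s)\ge\mu+\Delta .
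\end{equation}
In particular $\Delta\le\phi(1)-\mu\le\min(\omega,L/2)$. As $\omega\le2\|\phi\|_\infty$, the definition of $C$ gives $C\omega^2\le p/2$ and $CL^2\le1/4$.

We may assume $u^2>16\log18>46$, since otherwise the first term of \eqref{eq:main} is at least $1$. Then $pn'\ge2C\omega^2n'\ge2u^2>92$, so $n'_+\ge0.98\,pn'$. Substituting $1/n'=C\Delta^2/u^2$, we find
\[
\frac{\omega}{\sqrt{2n'_+}}\le0.51\frac\Delta u,\qquad
\frac{\sqrt2L}{\sqrt{n'}}\le0.71\frac\Delta u,\qquad
\frac L{n'}\le\frac{\Delta}{8u^2}.
\]
Therefore, for $\theta>0$,
\begin{equation}\label{eq:r}
r(n',2^{-1/2},\theta u)\le\big(1.22\,\theta+\theta^2/8+1/184\big)\Delta .
\end{equation}
We now apply Proposition \ref{prop:dev} three times.

\paragraph{The threshold.}
Apply it to independent uniform $\bX,\bY\in[0,1]$ and to the single score given by the first coordinate. The ranks are then a uniform permutation, and the performance is $\mu$. With $x=u/2$, the failure probability is at most $12e^{-u^2/4}<\alpha$, by the condition on $n'$. So \eqref{eq:r} gives $q(\alpha)\le0.65\Delta$.

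\paragraph{The second block.}
Condition on the first block, and take $\cC=\{\hat s\}$ and $x=u/4$. By \eqref{eq:r}, we have $T'_{n'}(\hat s)\ge W_\phi(\hat s)-0.32\Delta$, except with probability at most $12e^{-u^2/16}$.

\paragraph{The first block.}
Take $\cC=\cS_0$ and $x=\Delta\sqrt{pn}/C_1$, which is at least $4$ by the condition on $n$. Using $n_+\ge pn/2$, $\omega\le L$, $\Delta\le L/2$ and $C_1\ge400KL$, we get
\[
r(n,K,x)\le\frac{(2+\sqrt2)KLx}{\sqrt{pn}}+\frac{2Lx^2}{pn}
\le\Big(\frac{(2+\sqrt2)KL}{C_1}+\frac{L^2}{C_1^2}\Big)\Delta\le0.01\Delta .
\]
Since $\hat s$ maximizes $T_n$ over $\cS_0$, \eqref{eq:gap} gives $W_\phi(\hat s)\ge\mu+0.98\Delta$, except with probability at most $12e^{-np\Delta^2/C_1^2}$.

\medskip
Outside these two exceptional events, $T'_{n'}(\hat s)\ge\mu+0.66\Delta>\mu+q(\alpha)$, and the test rejects. Thus
\[
\PP\{\Phi^\phi_\alpha=0\}\le12e^{-u^2/16}+12e^{-np\Delta^2/C_1^2}.
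\]
Finally, $\log(1+y)\le y$ shows that the second term of \eqref{eq:main} is at least $C_2e^{-np\Delta^2/(256C_1C_2)}$. This exceeds $12e^{-np\Delta^2/C_1^2}$ because $C_2=C_1\ge24$. \qed

\end{document}
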